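# Online Dynamic Submodular Optimization Against Arbitrary Comparators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic regret of the online submodular greedy algorithm of Lesage-Landry and Pallage is bounded by the variation of the minimizers that it computes. This variation can grow linearly even when one fixed decision is nearly optimal throughout. We replace it by the variation of an arbitrary comparator sequence, plus $1+\varepsilon$ times that sequence's suboptimality, with no dependence on the time horizon. For $L$-Lipschitz losses on $n$ elements that are representable by minimum cuts, a polynomial-time algorithm pays $O(L\min\{n\sqrt{\log n},\,d\log^2 n\})$ when the comparator changes $d$ elements. The term $Ln\sqrt{\log n}$ is optimal. For all submodular losses, the same price holds in polynomial time against every selection of round minimizers. Against arbitrary comparators, it holds up to a factor $O(\log^2 n)$ with exponential computation. The results extend to constraints that admit a rounding algorithm.

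## 1 Introduction

In online binary optimization, a subset of $n$ elements is selected in each round before that round's loss is known. When the losses drift, performance is measured by the dynamic regret, and a guarantee is useful only if its measure of drift is small.

For submodular losses, Lesage-Landry and Pallage [1] analyze the online submodular greedy algorithm (`OSGA`), which plays a minimizer of an approximation of the preceding loss. Their Theorem 1 bounds the regret by the variation of these minimizers. The bound is free of the horizon $T$, but it is sensitive to near-ties. Suppose that including an element costs $1$ in odd rounds and that excluding it costs $t^{-2}$ in even rounds $t$. The empty set has bounded total loss, yet `OSGA` has linear regret.

We prove a horizon-free bound that holds for all comparator sequences $U=(U_t)$ simultaneously. Let $E_T(U)$ be the cumulative suboptimality of $U$, and let $d_t$ be the number of elements that it changes in round $t$. For losses representable by minimum cuts and fixed $\varepsilon>0$, the expected regret is at most
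$$(1+\varepsilon)E_T(U)+O(L)\Big(n\sqrt{\log n}+\sum_{t=2}^T\min\{n\sqrt{\log n},\ d_t\log^2n\}\Big).$$

**Related work.** Static regret for submodular losses is studied in [2,3]. The path-length bounds of [4,5], the bandit bounds of [6], and Theorem 2 of [1] all grow polynomially with $T$. The small-loss dynamic bounds of [7] require smoothness, which Lovász extensions lack.

The closest published guarantee that we know follows from Sellke's $(n+1)$-competitive algorithm for chasing convex functions [8]. Applied to Lovász extensions in $\ell_1$, it multiplies $E_T(U)$ by $O(n)$ and pays $O(Ln)$ per changed element, hence up to $O(Ln^2)$ per switch. Exponential weights over all subsets, with restarts, achieves the factor $1+\varepsilon$ but also pays $O(Ln^2)$ per switch. For undirected cuts, matrix methods have a static complexity term of order $n\log n$ [9].

Our proofs adapt several earlier ideas. Accumulating curvature along past gradients comes from the online Newton step [10]. Our potential is a pathwise form of Burkholder's weak-type inequality, in the spirit of [11]. Lemma 1 is inspired by localization bounds for electrical flows [12] and by the entropy proof of the hypercube's edge-isoperimetric inequality. Section 4 adapts Razborov's random-function argument [13], the random-set inequality of [14], the exchange property of [15], and hierarchical matching [16]. Work functions and the deterministic lower bound follow the pattern of [17]. Discarding small probabilities appears in [18].

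The contributions are as follows.

- We give a proximal update for linear losses defined by graphs and bound its regret by an information inequality (Section 3).
- We construct graphs that certify the subgradients of a submodular function (Section 4).
- We deduce the main result, Theorem 5. Its Corollary 6 strengthens [1, Theorem 1] for submodular approximations on lattices. Corollary 7 covers other constraints and uses the variation of the true optima (Section 5).
- We show that the price per switch is optimal and that randomization is necessary (Section 6).

## 2 Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences. We have not optimized constants. Like the projections in [1], convex programs are treated as solved exactly.

### 2.1 Online optimization

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal S\subseteq2^V$ be the feasible set. We write $\ominus$ for the symmetric difference and identify a set $S$ with its characteristic vector $\chi_S$. A set function $f$ is *$L$-Lipschitz* if $|f(S)-f(S')|\le L|S\ominus S'|$ for all $S,S'$.

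In round $t$, the decision maker draws $S_t\in\mathcal S$. It then observes a loss $f_t\ge0$ and a *$\beta$-approximation* $\tilde f_t$, which satisfies $f_t\le\tilde f_t\le\beta f_t$. The loss sequence is fixed in advance. With $S_t^\star\in\arg\min_{\mathcal S}f_t$, the dynamic $\alpha$-regret is
$$\mathtt R_\alpha(T)=\sum_{t=1}^T\big(f_t(S_t)-\alpha f_t(S_t^\star)\big).$$
For $U\in\mathcal S^T$, let
$$d_t=|U_t\ominus U_{t-1}|,\qquad P_T(U)=\sum_{t=2}^Td_t,\qquad E_T(U)=\sum_{t=1}^T\Big(\tilde f_t(U_t)-\min_{\mathcal S}\tilde f_t\Big).$$
If $\alpha\ge\beta$, then $\alpha f_t(S_t^\star)\ge\min_{\mathcal S}\tilde f_t$, so
$$\mathtt R_\alpha(T)\le E_T(S_1,\dots,S_T).\tag{1}$$

`OSGA` plays $\tilde S^\star_{t-1}\in\arg\min_{\mathcal S}\tilde f_{t-1}$. For $L$-Lipschitz approximations, the argument of [1, Theorem 1] gives
$$\mathtt R_\alpha(T)\le Ln+L\,P_T(\tilde S^\star),\tag{2}$$
where $Ln$ accounts for the first round.

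The bound is printed in [1] with $\sqrt{d_t}$ in place of $d_t$. That form requires the square root in the Lipschitz condition as well. Indeed, for $f_t(S)=L|S\ominus Z_t|$ with independent uniform sets $Z_t$, every algorithm has expected regret $LnT/2$.

### 2.2 Submodularity

A function $G$ is submodular if $G(S\cup S')+G(S\cap S')\le G(S)+G(S')$ for all $S,S'$. Its Lovász extension is $\hat G(x)=\int_0^1G(\{i:x_i\ge\tau\})\,d\tau$. Write $g(S)=\sum_{i\in S}g_i$. A *base* of $G$ is a vector $g$ with $g(S)\le G(S)-G(\emptyset)$ for all $S$ and equality at $S=V$.

We use the following standard facts [19].

- **(F1)** $\hat G(x)=G(\emptyset)+\max_g g^\top x$, where $g$ ranges over the bases. The bases of an $L$-Lipschitz function have entries in $[-L,L]$.
- **(F2)** Some base $b$ satisfies $G(\emptyset)+\sum_i\min\{b_i,0\}=\min G$. This base, a maximizer in (F1), and a minimizer of $G$ can be computed in polynomial time.
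- **(F3)** Minimizing a submodular function over some of its variables preserves submodularity.
- **(F4)** For a monotone submodular $\sigma$ with $\sigma(\emptyset)=0$, let $\mathcal P(\sigma)=\{z\ge0:z(J)\le\sigma(J)\ \forall J\}$. Then $\mathcal P(\sum_i\sigma_i)=\sum_i\mathcal P(\sigma_i)$.

We call $G$ a *network function* if it is given as
$$G(S)=c_0+\min\{\operatorname{cap}(X):X\cap V=S,\ \mathsf s\in X,\ \mathsf t\notin X\}.$$
Here $\operatorname{cap}(X)$ is the capacity leaving $X$ in a directed network whose nodes include $V$, a source $\mathsf s$, and a sink $\mathsf t$. Examples include modular functions, directed and hypergraph cuts, coverage functions, and their sums.

A *lattice* is a family $\mathcal S$ closed under union and intersection, such as $2^V$. We assume that it is described by fixed elements and implications $i\in S\Rightarrow j\in S$.

## 3 Proximal approach for graph losses

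A *graph* $w$ assigns weights $w_e\ge0$ to arcs $e=(i,j)$ with $i\neq j$. The degree of a node is the total weight of its incoming and outgoing arcs. Let
$$\nabla_ex=x_i-x_j,\qquad \operatorname{cut}_w(x)=\sum_ew_e|\nabla_ex|.$$
The first lemma limits how often two nodes can move differently and then move almost together from that time on.

**Lemma 1.** *Let $\Delta_1,\dots,\Delta_m\in\mathbb R^N$ and $r>0$. Let $w^1,\dots,w^m$ be graphs on $N$ nodes with degrees at most $1$. Suppose that every arc $e$ of $w^k$ satisfies $|\nabla_e\Delta_k|\le r$ and $\sum_{l>k}(\nabla_e\Delta_l)^2\le r^2$. Then*
$$\sum_k\sum_ew^k_e(\nabla_e\Delta_k)^2\le15\,r^2N\ln N.$$

*Proof.* Rescale so that $r=1$. Let $X$ be a uniform node, and let $Y_k=\Delta_k(X)+Z_k$ with independent standard Gaussians $Z_k$. The chain rule for mutual information gives
$$\sum_kI(X;Y_k\mid Y_{>k})\le\ln N.$$

Fix $k$. Given $X=i$, let $p_i$ be the density of $Y_{>k}$ and let $\nu_i$ be the law of $Y_k$. Let $\bar\nu_y$ be the law of $Y_k$ given $Y_{>k}=y$. By the degree bound,
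$$\begin{aligned}N\,I(X;Y_k\mid Y_{>k})&=\sum_i\int p_i(y)\,\mathrm{KL}(\nu_i\|\bar\nu_y)\,dy\\&\ge\sum_{e=(i,j)}w^k_e\int\min\{p_i,p_j\}\big(\mathrm{KL}(\nu_i\|\bar\nu_y)+\mathrm{KL}(\nu_j\|\bar\nu_y)\big)\,dy.\end{aligned}$$
By Pinsker's inequality and the triangle inequality, the two divergences sum to at least $\mathrm{TV}(\nu_i,\nu_j)^2$.

Two Gaussians with identity covariance and means at distance $a\le1$ have total variation distance in $[a/3,2a/5]$. Hence $\mathrm{TV}(\nu_i,\nu_j)^2\ge(\nabla_e\Delta_k)^2/9$ and $\int\min\{p_i,p_j\}\ge3/5$. Summing over $k$ proves the lemma. ∎

Now consider a game of at most $m$ steps on a compact convex set $\bar K\subseteq[0,1]^N$. In step $k$, we choose $x_k\in\bar K$ and then receive a graph $w^k$ with degrees at most $1$. The loss is $\sum_ew^k_e\nabla_ex_k$. Fix $\delta\in(0,1]$ and set
$$Q=2^{14}\delta^{-2}\ln(N(m+1)),\qquad\eta=\frac1{4\sqrt Q}.$$

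The update stores some past arcs as regularizers, which we call *springs*. A spring $e$ has a weight $w_e$, a rest length $a_e$, and a scale $r_e$. Its energy is the convex function $\varphi_e$ defined by $\varphi_e(a_e)=0$ and
$$\varphi_e'(a)=\max\{-1,\min\{1,(a-a_e)/r_e\}\}.$$
Its Bregman divergence is $D_e(b,a)=\varphi_e(b)-\varphi_e(a)-\varphi_e'(a)(b-a)$.

The state $y$ consists of $x_k$ and one coordinate in $[0,1]$ for each *auxiliary node* created so far. Initially, $x_1\in\bar K$ is arbitrary and there are no springs or auxiliary nodes. On receiving $w^k$, perform the following operations.

1. Move to a state $y'$, with first part $x_{k+1}\in\bar K$ and auxiliary coordinates in $[0,1]$, that minimizes
$$\sum_ew_e^k\nabla_ex_{k+1}+\frac{\|x_{k+1}-x_k\|_2^2}{2\eta}+\delta\sum_{\text{springs }e}w_eD_e(\nabla_ey',\nabla_ey).$$
2. Delete every spring with $|\nabla_ey'-a_e|\ge r_e$.
3. For each arc $e$ of $w^k$, let $s_e=|\nabla_e(x_{k+1}-x_k)|$. If $\eta/m<s_e<4\eta$, create a spring on $e$ with weight $w^k_e$ and rest length $\nabla_ex_{k+1}$. Its scale is the integer power of two in $[8s_e/\delta,16s_e/\delta)$.
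4. For each original node $i$ and scale $r$, a counter records the weight of scale-$r$ springs created at $i$. If it has reached $Q$, reset it to zero and create an auxiliary node with the current value of $i$. Detach all scale-$r$ springs from $i$ and attach them to this new node. We call $i$ its *parent*.

**Theorem 2.** *For every sequence $u_k\in\bar K$,*
$$\begin{aligned}\sum_k\sum_ew_e^k\nabla_e(x_k-u_k)\le{}&\delta\sum_k\big(\operatorname{cut}_{w^k}(x_k)+\operatorname{cut}_{w^k}(u_k)\big)+7N\sqrt Q\\&+\frac{C\ln^2(N(m+1))}\delta\sum_{k\ge2}\|u_k-u_{k-1}\|_1.\end{aligned}$$

*Proof.* Extend the current comparator $u$ to a vector $v$ on all nodes. Each auxiliary node keeps the comparator value that its parent had when it was created. Let $x$ be the first part of the current state $y$, and let $\theta_e=\varphi_e'(\nabla_ey)$. Define
$$\Gamma_e=|\nabla_ev-a_e|-\theta_e(\nabla_ev-a_e)+\frac{r_e\theta_e^2}2,\qquad\Phi=\frac{\|u-x\|_2^2}{2\eta}+\delta\sum_{\text{springs }e}w_e\Gamma_e.$$
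Since $|\theta_e|\le1$, we have $\Gamma_e\ge r_e\theta_e^2/2$. Thus $\Phi\ge0$, and initially $\Phi\le N/(2\eta)$.

*Changes of the potential.* The difference $\Gamma_e-D_e(\nabla_ev,\nabla_ey)=|\nabla_ev-a_e|-\varphi_e(\nabla_ev)$ does not depend on $y$. The first-order optimality condition in operation 1, evaluated at $v$, therefore gives
$$\begin{aligned}\sum_ew_e^k\nabla_e(x_k-u_k)\le{}&\sum_ew^k_es_e+\Phi_{\rm before}-\Phi_{\rm after}\\&-\frac{\|x_{k+1}-x_k\|_2^2}{2\eta}-\delta\sum_{\text{springs }e}w_eD_e(\nabla_ey',\nabla_ey).\end{aligned}\tag{3}$$
The remaining changes of $\Phi$ are as follows.

- A deletion lowers $\Phi$ by at least $\delta w_er_e/2$, because $|\theta_e|=1$.
- A creation raises $\Phi$ by $\delta w_e|\nabla_e(u_k-x_{k+1})|\le\delta w_e(|\nabla_eu_k|+|\nabla_ex_k|)+w_es_e$.
- Operation 4 leaves $\Phi$ unchanged.
- Replacing $u_k$ by $u_{k+1}$ raises $\Phi$ by at most $\big(1/\eta+2\delta Q\log_2(16m)\big)\|u_{k+1}-u_k\|_1$.

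For the last item, there are at most $\log_2(16m)$ scales, and each attaches weight less than $Q$ to an original node. Moreover, $\Gamma_e$ is $2$-Lipschitz in $\nabla_ev$.

Summing (3) thus produces the cut and movement terms of the theorem. It remains to pay for the terms $w_es_e$. These appear twice for an arc that becomes a spring and once for any other arc.

*Arcs that do not become springs.* Those with $s_e\le\eta/m$ contribute at most $N\eta/2$ over all steps. Those with $s_e\ge4\eta$ contribute, in step $k$, at most
$$\frac1{4\eta}\sum_ew_e^ks_e^2\le\frac{\|x_{k+1}-x_k\|_2^2}{2\eta},$$
which is cancelled in (3).

*Springs.* Fix a scale $r$, and let $W$ be the total weight of the springs ever created at this scale. Each costs $2w_es_e\le\delta w_er/4$.

Call a spring *quiet* if it is never deleted and its divergences $D_e(\nabla_ey',\nabla_ey)$ sum to at most $r/2$. Every other spring contributes a negative term of size at least $\delta w_er/2$, through its deletion or through (3). If $W_0$ is the weight of the quiet springs, the net cost of scale $r$ is at most
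$$\frac{\delta r}4(2W_0-W).\tag{4}$$

Consider the $N$ original nodes together with the auxiliary nodes of scale $r$. Let $N'\le N(m+1)$ be their number. Each auxiliary node uses up a count of at least $Q$, and each spring feeds two counters. Hence $W\ge Q(N'-N)/2$.

For such a node $p$, let $\Delta_k(p)$ be the change of its coordinate in step $k$. If $p$ does not yet exist, use the change of its parent's coordinate. Regard each quiet spring as an arc between its final endpoints.

A quiet spring stays in the quadratic part of $\varphi_e$, so its divergence in a later step $l$ is $(\nabla_e\Delta_l)^2/(2r)$. If it was created in step $k$, then
$$\sum_{l>k}(\nabla_e\Delta_l)^2\le r^2,\qquad\frac{\delta r}{16}<|\nabla_e\Delta_k|\le r.$$
The springs created in one step still have degrees at most $1$. Lemma 1 gives
$$W_0\le3840\,\delta^{-2}N'\ln N'\le QN'/4.$$
Thus (4) is at most $\delta rQN/8$. All scales are powers of two below $64\eta/\delta$, so together they cost at most $16\eta QN$.

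Finally, $N/(2\eta)+16\eta QN+N\eta/2\le7N\sqrt Q$. ∎

## 4 Graph certificates for submodular losses

For each $i\in V$, add two nodes $i^0$ and $i^1$. Extend every $x\in[0,1]^n$ by the value $0$ at $i^0$ and the value $1$ at $i^1$.

**Definition 1.** Let $G\ge0$ be submodular and $2L$-Lipschitz, and let $x\in[0,1]^n$. A *$(\lambda,\kappa)$-certificate* for $G$ at $x$ is a graph $w$ on these $3n$ nodes, with degrees at most $6L$, such that the affine function $A(u)=\min G+\sum_ew_e\nabla_eu$ satisfies
$$\hat G(x)\le A(x),\qquad\operatorname{cut}_w(x)\le\kappa A(x),\tag{5}$$
$$A(S)\le\lambda G(S),\qquad\operatorname{cut}_w(S)\le\kappa\big(2\lambda G(S)-A(S)\big)\quad\text{for all }S\subseteq V.\tag{6}$$

The general construction uses a version of Razborov's argument [13] that needs no complements.

**Lemma 3.** *Let $\psi$ be submodular with $\psi(\emptyset)=\psi(V)=0$. Let $h\in\mathbb R^n$ satisfy $|h(S)|\le\psi(S)$ for all $S$. If $\Pi$ is the partition of $V$ generated by sets $X_1,\dots,X_p$, then*
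$$\sum_{Y\in\Pi}|h(Y)|\le4\sum_{k=1}^p\psi(X_k).$$

*Proof.* For $u\in\mathbb R^n$, let $\hat\psi(u)=\int_{\mathbb R}\psi(\{u\ge\tau\})\,d\tau$. This function is sublinear by (F1) and is invariant under adding constants. Comparing level sets gives
$$|h^\top u|\le\hat\psi(u),\qquad\hat\psi(u\vee v)+\hat\psi(u\wedge v)\le\hat\psi(u)+\hat\psi(v).$$

Let $z_k=\sum_{l\le k}\chi_{X_l}$. Let $F_k$ be a uniformly random union of cells of the partition generated by $X_1,\dots,X_k$. Set $b_k=\mathbb E\,\hat\psi(z_k+\chi_{F_k})$, so that $b_0=0$.

Take independent copies $F,F'$ of $F_{k-1}$, and put
$$u=z_{k-1}+\chi_F+2\chi_{X_k},\qquad v=z_{k-1}+\chi_{F'}+\mathbf 1.$$
Then $u\ge v$ on $X_k$ and $u\le v$ elsewhere. Consequently, both $u\wedge v$ and $(u\vee v)-\mathbf 1$ are distributed as $z_k+\chi_{F_k}$. This gives $2b_k\le2b_{k-1}+2\psi(X_k)$, and hence $b_p\le\sum_k\psi(X_k)$.

The function $H(S)=\hat\psi(z_p+\chi_S)$ is nonnegative and submodular. Let $R$ be the union of the cells $Y$ with $h(Y)>0$, and now let $F=F_p$. Since $F$, $F^c$, $F\ominus R$, and $F^c\ominus R$ have the same law, two applications of submodularity give
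$$4b_p\ge\mathbb E\big[H(F\cup R)+H(F\setminus R)+H(F^c\cup R)+H(F^c\setminus R)\big]\ge H(R)+H(R^c).$$
The right side is at least $h^\top(z_p+\chi_R)-h^\top(z_p+\chi_{R^c})=\sum_{Y\in\Pi}|h(Y)|$. ∎

**Theorem 4.** *Certificates exist at every $x$, with the following parameters.*

| Case | $G$ | $\lambda$ | $\kappa$ | Computation |
|---|---|---|---|---|
| (a) | network function | $1$ | $1$ | polynomial |
| (b) | submodular | $n$ | $1$ | polynomial |
| (c) | submodular | $1$ | $350\ln^2n$ | $2^{O(n)}$ |

*Proof.* Take a base $g$ attaining (F1) at $x$, and a base $b$ as in (F2). Then
$$M(u):=G(\emptyset)+b^\top u=\min G+\sum_{b_i>0}b_iu_i+\sum_{b_i<0}|b_i|(1-u_i)\ge0$$
on $[0,1]^n$. Let $G^\circ=G-M$ and $h=g-b$. We have $G^\circ\ge0$, $G^\circ(\emptyset)=G^\circ(V)=0$, $h(V)=0$, and $h(S)\le G^\circ(S)$.

Let $V^+$ and $V^-$ be the sets where $h$ is positive and negative. A *plan* is a graph $\pi$ with arcs from $V^+$ to $V^-$ in which each node $i$ has degree $|h_i|$. It satisfies $\sum_e\pi_e\nabla_eu=h^\top u$. Write $\operatorname{out}_\pi(S)$ for the weight of the arcs leaving $S$.

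Each certificate consists of arcs of a plan, together with an arc of weight $|b_i|$ for each $i$. This arc is $(i,i^0)$ if $b_i>0$ and $(i^1,i)$ if $b_i<0$. These extra arcs and the constant $\min G$ contribute $M$ to $A$, and at most $M$ to the cut. All degrees are at most $|h_i|+|b_i|\le6L$.

For (a) and (b), it suffices to find a plan with
$$\operatorname{out}_\pi(S)\le\lambda G^\circ(S)\quad\text{for all }S.\tag{7}$$
Indeed, keep only its arcs with $\nabla_ex>0$. Then $A(x)\ge M(x)+h^\top x=\hat G(x)$ and $\operatorname{cut}_w(x)\le A(x)$. Moreover, both $A(S)$ and $(A(S)+\operatorname{cut}_w(S))/2$ are at most $M(S)+\operatorname{out}_\pi(S)\le\lambda G(S)$.

*(a)* Add arcs of infinite capacity from every node to $\mathsf s$ and from $\mathsf t$ to every node. This does not change $G$. Extend $g$ to a vector $\bar g$ with value $G(\emptyset)-c_0$ at $\mathsf s$, value $c_0-G(V)$ at $\mathsf t$, and zero at the other nodes outside $V$.

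The entries of $\bar g$ sum to zero, and $\bar g(X)\le\operatorname{cap}(X)$ for every $X$. By the max-flow min-cut theorem, some feasible flow has net outflows $\bar g$. The same holds for $\bar b$.

Subtract the second flow from the first, reversing the arcs on which the difference is negative. The resulting flow has net outflows $h$. It sends a total of at most $\operatorname{cap}(X)-\bar b(X)$ along arcs leaving $X$. Decompose it into cycles and paths from $V^+$ to $V^-$, and let $\pi_{ij}$ be the weight of the paths from $i$ to $j$.

Every path from $S$ to $V\setminus S$ leaves every $X$ with $X\cap V=S$. Minimizing over such $X$ with $\mathsf s\in X$ and $\mathsf t\notin X$ gives (7) with $\lambda=1$.

*(b)* For $i\in V^+$ and $J\subseteq V^-$, define
$$\sigma_i(J)=\min\big\{h_i,\ \min\{G^\circ(S):i\in S,\ S\cap J=\emptyset\}\big\}.$$
This function is monotone and vanishes at $\emptyset$. Taking unions and intersections of minimizers shows that the inner minimum is submodular. Truncation at $h_i$ preserves this.

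Fix $J$. Let $I$ be the set of indices for which $\sigma_i(J)$ equals the inner minimum, attained at $X_i$, and let $X=\bigcup_{i\in I}X_i$. Since $G^\circ$ is subadditive,
$$\sum_{i\in I}\sigma_i(J)\ge G^\circ(X)\ge h(X)\ge h(I)+h(V^-\setminus J).$$
Adding $h(V^+\setminus I)$ gives $\sum_i\sigma_i(J)\ge-h(J)$.

By (F4), the restriction of $-h$ to $V^-$ is a sum of vectors $\pi_{i\cdot}\in\mathcal P(\sigma_i)$. Each row sums to at most $h_i$, and hence to exactly $h_i$. Thus $\pi$ is a plan, and
$$\sum_{j\notin S}\pi_{ij}\le G^\circ(S)\quad\text{whenever }i\in S.$$
Summing over $i\in S$ gives (7) with $\lambda=n$. The displayed constraints can be separated by submodular minimization, so the ellipsoid method finds such a plan in polynomial time.

*(c)* The function $\psi(S)=2G^\circ(S)-h(S)$ satisfies the hypotheses of Lemma 3. It suffices to find a plan with $\operatorname{cut}_\pi(S)\le\kappa\psi(S)$ for all $S$. Keeping all its arcs gives $A(u)=G(\emptyset)+g^\top u$ and
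$$\operatorname{cut}_w(S)\le\kappa\big(M(S)+\psi(S)\big)=\kappa\big(2G(S)-A(S)\big).$$
This proves (6), and integration over the level sets of $x$ proves (5).

Finding the plan is a linear program of size $2^{O(n)}$. By the minimax theorem, it is feasible if, for all weights $\mu_S\ge0$, some plan satisfies
$$\sum_{i,j}\pi_{ij}d(i,j)\le\kappa\sum_S\mu_S\psi(S),\quad\text{where }d(i,j)=\sum_S\mu_S|\chi_S(i)-\chi_S(j)|.\tag{8}$$
Among the weights inducing the same $d$, take a basic solution that minimizes the right side. We may thus assume that at most $n^2/2$ weights are nonzero.

For each integer $k$, sample every set $S$ independently with probability
$$q_{S,k}=\begin{cases}\min\{1,\ 4\mu_S2^{-k}\ln n\}&\text{if }\mu_S\ge2^k/n^2,\\0&\text{otherwise.}\end{cases}$$
If $d(i,j)\ge2^k$, the sets with $q_{S,k}>0$ that separate $i$ from $j$ have total weight at least $2^{k-1}$. They are all missed with probability at most $n^{-2}$. A union bound and Markov's inequality give a family $\mathcal A_k$ that separates all such pairs and satisfies
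$$\Psi_k:=\sum_{S\in\mathcal A_k}\psi(S)\le2\sum_Sq_{S,k}\psi(S).$$

Let $\Pi_k$ be the partition generated by $\bigcup_{l\ge k}\mathcal A_l$. These partitions are nested, and their cells have $d$-diameter below $2^k$. For large $k$ the partition is trivial.

Start at a level where all cells have diameter zero. At each level in turn, match as much remaining positive and negative mass of $h$ as possible inside each cell. By Lemma 3, the positive mass left after level $k$ is
$$\frac12\sum_{Y\in\Pi_k}|h(Y)|\le2\sum_{l\ge k}\Psi_l.$$
Mass matched at level $k+1$ travels a distance below $2^{k+1}$. The left side of (8) is therefore at most
$$8\sum_l2^l\Psi_l\le16\sum_S\psi(S)\sum_l2^lq_{S,l}.$$
In the inner sum, the levels with $2^l\le\mu_S$ contribute at most $2\mu_S$. At most $2\log_2n+1$ other levels contribute, each at most $4\mu_S\ln n$. For $n\ge2$, we have $16\big(2+4(2\log_2n+1)\ln n\big)\le350\ln^2n$, which proves (8). ∎

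## 5 Online submodular spring algorithm

We state the algorithm for generic losses $\phi_t$, which are later obtained from $\tilde f_t$.

**Assumption 1.** Each $\phi_t:2^V\to\mathbb R$ is nonnegative, submodular, and $L$-Lipschitz.

**Assumption 2.** There are $\rho\ge1$ and a compact convex set $K\subseteq[0,1]^n$ containing $\mathcal S$ with the following property. Every $x\in K$ can be rounded to a distribution $\nu_x$ on at most $n+1$ feasible sets such that $\mathbb E_{\nu_x}G\le\rho\,\hat G(x)$ for all nonnegative submodular $G$. If all losses are modular, this is required only for modular $G$.

Assumption 2 holds in the following cases.

- For a lattice, take $K=\operatorname{conv}\mathcal S$ and a uniform threshold in $(0,1]$. Then $\rho=1$.
- For covering constraints with at most $\rho$ elements each, take the linear relaxation and a uniform threshold in $(0,1/\rho]$, as in [20].
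- For modular losses and any $\mathcal S$, decompose $x\in\operatorname{conv}\mathcal S$ by Carathéodory's theorem. Then $\rho=1$.

Fix $\varepsilon\in(0,1]$ and a case $(\lambda,\kappa)$ of Theorem 4. In case (a), the losses must be network functions. Set
$$\gamma=\frac\varepsilon{10},\qquad\delta=\frac\gamma\kappa,\qquad\Lambda=\ln\frac{n\rho\lambda\kappa}\gamma,$$
$$B=\frac{10^5\kappa Ln\sqrt\Lambda}{\gamma^2},\qquad m=\Big\lceil\frac{B\rho\lambda(n+1)}{\gamma L}\Big\rceil.$$

The online submodular spring algorithm (`OSSA`) runs the update of Section 3 with $N=3n$. The set $\bar K$ is $K$ extended by the fixed coordinates of Section 4. Each step of that update corresponds to a *stage* of consecutive rounds $a,\dots,b$.

1. Remove from $\nu_{x_k}$ the sets of probability below $\gamma/(n+1)$, and renormalize.
2. Play from this distribution until the first round $b$ in which some set $S$ in its support has $\sum_{t=a}^b\phi_t(S)>L/\lambda$.
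3. With $X_b=S$, define
$$G_k(S)=\phi_b(S)+\min_{X_a,\dots,X_{b-1}\subseteq V}\sum_{t=a}^{b-1}\Big(\phi_t(X_t)+\frac L\lambda|X_t\ominus X_{t+1}|\Big).$$
Compute a certificate for $G_k$ at $x_k$, divide its weights by $6L$, and pass it to the update.
4. Restart once the sum of $\hat G_k(x_k)$ since the last restart reaches $B$. The stages between restarts form an *epoch*.

The function $G_k$ is nonnegative and $2L$-Lipschitz, and it is submodular by (F3). It is modular if the losses are modular. It is a network function if the losses are, since the copies $X_t$ become additional network nodes.

In cases (a) and (b), round $t$ takes time polynomial in $n$, $t$, $\rho$, $1/\varepsilon$, and the input size. This assumes efficient rounding and convex optimization over $K$.

Let $\ell=\ln(2n\rho/\varepsilon)$, and define the variation
$$\mathcal V_T(U)=n\sqrt\ell+\sum_{t=2}^T\min\{n\sqrt\ell,\ \ell^2d_t\}.$$

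**Theorem 5.** *Under Assumptions 1 and 2, `OSSA` satisfies, for every $T$ and every $U\in\mathcal S^T$,*
$$\mathbb E\sum_{t=1}^T\phi_t(S_t)\le(1+\varepsilon)\rho\lambda\sum_{t=1}^T\phi_t(U_t)+\frac{C\rho\kappa L}{\varepsilon^2}\,\mathcal V_T(U).$$

*Proof.* Consider a completed stage, and let $S$ be in the played support. In the minimum defining $G_k(S)$, the constant path costs at most $L/\lambda$. Every other path costs at least $L/\lambda$. Hence $G_k(S)=\sum_{t=a}^b\phi_t(S)$.

The removed probability is at most $\gamma$, so
$$\mathbb E\sum_{t=a}^b\phi_t(S_t)\le\frac\rho{1-\gamma}\hat G_k(x_k).\tag{9}$$
The set that ends the stage shows that $\rho\,\hat G_k(x_k)\ge\gamma L/(\lambda(n+1))$. An epoch therefore has at most $m$ stages. Finally, the path $X_t=U_t$ gives
$$\lambda G_k(U_b)\le\lambda\sum_{t=a}^b\phi_t(U_t)+L\sum_{t=a+1}^bd_t.\tag{10}$$

Fix a completed epoch. Within it, let
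$$Z=\sum_k\hat G_k(x_k),\qquad F=\sum_t\phi_t(U_t),\qquad P=\sum_td_t,$$
with $d_1=0$. Since $e^\Lambda\ge20$, the parameters satisfy
$$N(m+1)\le12\cdot10^5\sqrt\Lambda\,e^{3\Lambda}\le e^{9\Lambda}.$$
Hence $\sqrt Q\le384\kappa\sqrt\Lambda/\gamma$, and $6L\cdot7N\sqrt Q\le\gamma B\le\gamma Z$.

Apply Theorem 2 with $u_k$ equal to the comparator in the last round of stage $k$, and multiply by $6L$. Writing $A_k$ and $\operatorname{cut}_k$ for the functions of the unscaled certificates, we obtain
$$\sum_k\big(A_k(x_k)-\delta\operatorname{cut}_k(x_k)\big)\le\sum_k\big(A_k(u_k)+\delta\operatorname{cut}_k(u_k)\big)+\gamma Z+\frac{C\kappa L\Lambda^2}\gamma P.$$
By (5), the left side is at least $(1-\gamma)Z$. By (6), each summand on the right is at most
$$(1-\gamma)A_k(u_k)+2\gamma\lambda G_k(u_k)\le(1+\gamma)\lambda G_k(u_k).$$
By (9) and (10), the expected loss of the epoch is thus at most
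$$\frac{1+\gamma}{(1-\gamma)(1-2\gamma)}\rho\lambda F+\frac{C\rho\kappa L\Lambda^2}\gamma P.\tag{11}$$
The first fraction is at most $1+\varepsilon$.

A second bound does not involve $P$. By (9), the stages before the last cost at most $\rho B/(1-\gamma)$ in total. The last stage costs at most $L+\phi_b(U_b)+Ln$ by the Lipschitz condition. The epoch therefore costs at most
$$F+C\rho B.\tag{12}$$
Similarly, a final unfinished epoch costs at most $C\rho B$.

For each completed epoch, take the better of (11) and (12). The theorem follows from $\Lambda\le C\ell$ and
$$\min\{n\sqrt\ell,\ \ell^2P\}\le\sum_t\min\{n\sqrt\ell,\ \ell^2d_t\},$$
where the sum runs over the epoch. ∎

**Corollary 6.** *Let $\mathcal S$ be a lattice, and let the $\beta$-approximations $\tilde f_t$ be submodular and $L$-Lipschitz. In case (a), let them be network functions. Then, for every $\alpha\ge\beta$,*
$$\mathbb E\,\mathtt R_\alpha(T)\le\min_{U\in\mathcal S^T}\Big\{(1+\varepsilon)\lambda E_T(U)+\frac{C\kappa L}{\varepsilon^2}\mathcal V_T(U)\Big\}.$$

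*Proof.* Run `OSSA` on
$$\phi_t(S)=\min_{X\in\mathcal S}\big\{\tilde f_t(X)+L|X\ominus S|\big\}-\min_{\mathcal S}\tilde f_t.$$
Since $\mathcal S$ is a lattice, this function satisfies Assumption 1. It equals $\tilde f_t-\min_{\mathcal S}\tilde f_t$ on $\mathcal S$. It is a network function if $\tilde f_t$ is, because lattice constraints are arcs of infinite capacity. Apply Theorem 5 with $\rho=1$, and then (1). ∎

Bound (2) uses the single comparator $U=\tilde S^\star$, whereas Corollary 6 minimizes over all comparators. In particular, case (b) gives, in polynomial time and for all submodular approximations,
$$\mathbb E\,\mathtt R_\alpha(T)=O\big(Ln\sqrt{\log n}+LP_T(U)\log^2n\big)$$
for the least variable selection $U$ of round minimizers of $\tilde f_t$. In the example of Section 1, the regret is bounded.

The guarantee of `OSGA` can be retained as well. Simulate both algorithms, and follow the one whose expected cumulative suboptimality $E_{t-1}$ is smaller. The increments of these quantities lie in $[0,Ln]$. The rounds assigned to either algorithm therefore cost at most the smaller final total plus $Ln$. The combined regret is at most twice the better of the two bounds, plus $2Ln$.

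**Corollary 7.** *Let Assumptions 1 and 2 hold with $\phi_t=\tilde f_t$. Let $V_T=\sum_{t\ge2}\sqrt{|S_t^\star\ominus S_{t-1}^\star|}$ be the variation of any sequence of true optima. If $\alpha\ge(1+\varepsilon)\rho\lambda\beta$, then*
$$\mathbb E\,\mathtt R_\alpha(T)\le\frac{C\rho\kappa L}{\varepsilon^2}\mathcal V_T(S^\star)\le\frac{C\rho\kappa L}{\varepsilon^2}\Big(n\sqrt\ell+\sqrt n\,\ell^{5/4}V_T\Big).$$

*Proof.* Take $U=S^\star$ in Theorem 5 and use $f_t\le\tilde f_t\le\beta f_t$. For the second inequality, bound each minimum in $\mathcal V_T$ by the geometric mean of its arguments. ∎

With $\lambda=\beta=1$, this removes the factor $\sqrt T$ from the bound $O(\sqrt T(1+V_T))$ of [1, Theorem 2]. The cost is a factor $1+\varepsilon$ in $\alpha$.

## 6 Lower bounds

In this section, $\tilde f_t=f_t$ and $\alpha=\beta=L=1$. The first part of the next theorem shows that case (a) of Corollary 6 has the optimal price per switch for fixed $\varepsilon$. This remains true if $1+\varepsilon$ is replaced by any constant.

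**Theorem 8.** *Each statement holds for infinitely many $n$, with network losses. In (i)–(iii), $\mathcal S=2^V$. In (ii)–(iv), $E_T(U)=0$ and the regret can be made arbitrarily large.*

1. *(i) For every $a\ge1$ there is $c>0$ with the following property. For every algorithm and every $k\geq1$, there are losses and a comparator with fewer than $k$ switches such that*
$$\mathbb E\,\mathtt R_1(T)\ge aE_T(U)+ckn\sqrt{\ln n}.$$
2. *(ii) Every algorithm has an instance with $\mathbb E\,\mathtt R_1(T)\ge\Omega(\sqrt{\log n})\,P_T(U)$.*
3. *(iii) Every deterministic algorithm has an instance with $\mathtt R_1(T)\ge nP_T(U)/2$.*
4. *(iv) For some feasible set $\mathcal S$, every algorithm has an instance with modular losses and $\mathbb E\,\mathtt R_1(T)\ge\Omega(n^{1/4})\,P_T(U)$.*

*Proof.* *(i) and (ii).* Let $V=\{\pm1\}^q\times\{-H+1,\dots,H\}$, so that $n=2H2^q$. By convention, $\chi_S(v,j)=1$ for $j\le-H$ and $\chi_S(v,j)=0$ for $j>H$. The *height* $y_S(v)$ is the number of elements of $S$ in column $v$, minus $H$. A set is *stacked* if it contains exactly the $(v,j)\in V$ with $j\le y_S(v)$.

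Play $k$ blocks of $q$ rounds, drawing a fresh uniform $z\in\{\pm1\}^q$ for each block. Let $v^t$ be $v$ with coordinate $t$ flipped. In round $t$ of a block, the loss is
$$f_t(S)=\sum_{v:v_t=1}\ \sum_{j\in\mathbb Z}\big|\chi_S(v,j+2z_t)-\chi_S(v^t,j)\big|.$$
This is a cut function in which each element occurs once, so it is $1$-Lipschitz. Moreover,
$$f_t(S)\ge\sum_{v:v_t=1}|y_S(v)-y_S(v^t)-2z_t|,$$
with equality for stacked sets. The heights $z_tv_t$ show that $\min f_t=0$. Since $S_t$ is independent of $z_t$, the expected regret is at least $2^q$ per round. Fix signs for which the algorithm's expected regret is at least $kq2^q$.

In each block, let $U$ be the stacked set whose heights are $z^\top v$, clipped to $[-H,H]$. A pair of columns costs at most $2$, and it costs nothing unless one of them is clipped. Chebyshev's inequality gives $f_t(U)\le2\cdot2^qq/H^2$.

For (i), choose $H=\lceil2\sqrt{aq}\rceil$. Then
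$$\mathbb E\,\mathtt R_1(T)-aE_T(U)\ge\frac{kq2^q}2=\frac{knq}{4H},$$
and $q=\Theta(\log n)$ as $q$ grows.

For (ii), choose $H=q$, so that nothing is clipped. Since $\sum_v|z^\top v|\le2^q\sqrt q$, we have $P_T(U)\le2k2^q\sqrt q$. The regret is thus at least $\sqrt q\,P_T(U)/2$.

*(iii).* Write $[j]=\{1,\dots,j\}$ for $0\le j\le n$. If $S_t$ is not such a prefix, choose $i<j$ with $i\notin S_t$ and $j\in S_t$, and set $f_t(S)=\mathbf 1[j\in S,\ i\notin S]$. If $S_t=[j]$, set $f_t(S)=\mathbf 1[j\in S,\ j+1\notin S]$, with the conventions $0\in S$ and $n+1\notin S$.

The regret is $T$, and each loss is positive on at most one prefix. Form at least $n/2$ disjoint pairs of consecutive prefixes. Give each pair a comparator that moves to the other member only when its current set would have positive loss. These comparators have zero loss and make at most $T$ unit moves altogether. One of them has $P_T(U)\le2T/n$.

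*(iv).* Let $h_1,\dots,h_q$ be the rows of a Hadamard matrix. Use $q$ columns with $H=q$, so that $n=2q^2$. Let $\mathcal S$ consist of the stacked sets $U^z$ with height vectors $\sum_tz_th_t$, for $z\in\{\pm1\}^q$.

In blocks with a fresh uniform $z$, take $f_t(S)=q^2-z_th_t^\top y_S$. On $\mathcal S$, this loss takes the values $q^2\pm q$, and $U^z$ is optimal throughout the block. The expected regret is $q^2$ per block. Every feasible height vector has Euclidean norm $q$, so a change of comparator alters at most $2q^{3/2}$ elements. The ratio is at least $\sqrt q/2$. ∎

By (iii), no deterministic tie-breaking rule gives `OSGA` the guarantee of Corollary 6. By (iv), that corollary cannot hold for arbitrary feasible sets when $\alpha=\beta$.

## 7 Conclusion

For submodular approximations on lattices, the variation of the computed minimizers in [1, Theorem 1] can be replaced by the variation and suboptimality of any comparator. The bound remains free of the horizon, and it extends to constraints that admit a rounding algorithm. For network losses, `OSSA` runs in polynomial time, has leading factor $1+\varepsilon$, and attains the optimal price $\Theta(Ln\sqrt{\log n})$ per switch.

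Two gaps remain. The optimal price per changed element lies between $\Omega(\sqrt{\log n})$ and $O(\log^2n)$. For general submodular losses, our factor $1+\varepsilon$ costs an additional $O(\log^2n)$ and an exponential-size linear program. We do not know whether either cost is necessary.
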